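# Optimal subgame solving with finite-order knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe subgame solving in imperfect-information games tracks the common-knowledge closure of the current information set, which is often too large to store. Knowledge-limited subgame solving keeps only the nodes within $k$ orders of knowledge. We determine, up to a constant factor, how close to equilibrium any such method can play.

Consider two-player zero-sum games with $n$ binary moves whose order-$k$ knowledge sets have at most $w$ nodes. An agent may examine everything below its current order-$k$ set, and may carry $S$ bits from move to move. For $w\ge 6k$, and for $S$ ranging from polynomial in $wn$ to exponential in $n$, the best exploitability that can be guaranteed is
$$\Theta\left(\min\left\{1,\ \frac{\log(w/k)}{k}\sqrt{\frac{n}{\log S}}\right\}\right).$$
The size of the common-knowledge closure plays no role. Our algorithm needs no blueprint. It imagines noisy public announcements of the state, and solves the game as though they had been made. The matching lower bound is unconditional.

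The square root persists for agents that know the entire game. For games given by circuits whose knowledge sets of order $n^\alpha$ have polynomial size, approximating the value to constant accuracy is in PSPACE when $\alpha>1/2$, and is EXP-complete when $\alpha<1/2$.

## 1 Introduction

Strong game-playing agents compute much of their strategy during play, by solving a subgame around the current position. Under imperfect information, the right action depends on the states that the opponent considers possible, on the states that she thinks we consider possible, and so on. Safe subgame solving [1, 3, 13, 14] follows this chain to its end, the *common-knowledge closure*. That is affordable in poker [2, 13]. In dark chess, the closure can have $10^{18}$ elements [21].

Zhang and Sandholm [20] proposed cutting the chain after $k$ steps. Their *knowledge-limited subgame solving* (KLSS) led to superhuman play in dark chess [21]. They showed that 1-KLSS can increase exploitability, gave ways to restore safety, and left the analysis of $1<k<\infty$ open. Behind that problem lies a more basic one: how many orders of knowledge does an agent need in order to play nearly optimally?

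We answer this question with three results.

First, we give an order-$k$ agent with the exploitability stated in the abstract. It comes from a reduction that turns the game into one with small common-knowledge sets. The same reduction turns any safe subgame solver into an approximately safe knowledge-limited one.

Second, we prove that no order-$k$ agent does better by more than a constant factor, whatever blueprint it stores and however long it computes. The bound is tight in all four parameters at once.

Third, we show that the exponent $1/2$ is optimal among all polynomial-space agents, knowledge-limited or not, unless PSPACE = EXP.

Thus, when knowledge sets and memory have polynomial size, the order of knowledge needed is about the *square root of the length of the game*. These results concern information and memory. We do not claim a fast running time.

## 2 Notation and definitions

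We use the model of Zhang and Sandholm [20]. A *game* $\Gamma$ is a finite tree whose internal nodes belong to nature or to one of two players, $\oplus$ and $\ominus$. At a leaf $z$, player $\ominus$ pays $u(z)\in[-1,1]$ to $\oplus$.

At *every* internal node, *both* players receive an observation, which tells them at least whether they are to move. An *infoset* of a player is a class of nodes at which she has the same sequence of observations and own actions. Each player's infosets therefore partition each level of the tree. Leaves count as singleton infosets.

We assume that every node has at most two children and that all leaves have depth $n$. The *form* of a game is everything except $u$. Logarithms are in base 2.

For a strategy $x$ of $\oplus$, let $x(h)$ be the product of her action probabilities on the path to $h$. Define $p(h)$ in the same way for nature. The *best-response value* of $x$ is $u^*(x)=\min_y u(x,y)$. The *value* is $\operatorname{val}(\Gamma)=\max_x u^*(x)$, and the *exploitability* of $x$ is $\operatorname{val}(\Gamma)-u^*(x)$. For a set $B$ of nodes, $\overline B$ consists of $B$ and its descendants.

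**Definition 1** ([20]). Two nodes are *adjacent* if they share an infoset of either player. The *order-$k$ knowledge set* $I^k$ consists of the nodes within distance $k-1$ of the infoset $I$. The *common-knowledge closure* $I^\infty$ is the connected component containing $I$.

An *$(n,k,w)$-form* is a form of depth $n$ in which $|I^k|\le w$ for every infoset $I$. We assume throughout that $w\ge6k$. This is mild, because $|I^k|\ge k$ unless $I^k=I^\infty$.

**Definition 2.** An *order-$k$ agent with memory $S$* plays as $\oplus$, knows the form, and has a state in $\{0,1\}^S$, initially zero. On reaching any of its infosets $I$, it is shown $u$ on the leaves of $\overline{I^k}$. It then chooses a new state, and an action if it is to move. These choices may be any randomized function of $I$, the utilities shown, and the old state.

At the root, $\overline{I^k}$ is the whole game. The state can therefore hold any blueprint or learned value function that fits in $S$ bits.

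Let $\mathcal E(n,k,w,S)$ be the infimum of all $\varepsilon$ with the following property: for every $(n,k,w)$-form, some order-$k$ agent with memory $S$ has exploitability at most $\varepsilon$ for every utility function.

## 3 Earlier approaches to subgame solving

*Resolving* [3] stores the agent's reach probabilities on $I^\infty$ and a counterfactual value for each opponent infoset there. It then finds a continuation that keeps the opponent from improving on any of these values. *Maxmargin* [14] and *reach* solving [1] refine the objective. All three can be nested, and all three work on the whole closure. The cost of even generating such sets is studied in [18].

The $k$-KLSS algorithm [20] fixes the agent's strategy outside $\overline{I^k}$ and consults utilities only in $\overline{I^{k+1}}$. It is thus an order-$(k+1)$ agent whose memory holds the blueprint and what it retains from the last solve. Its safe variants [11, 20] guarantee that search does not make the blueprint worse, so their bounds are only as good as the blueprint. The unfrozen variant used in recent agents [9, 21] is not sound in general. Update-equivalent search [17] also avoids the closure, but its improvement theorem is for common-payoff games.

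We borrow several ideas from elsewhere.

- That information is nearly worthless when a player can nearly simulate it is the easy direction of the comparison of zero-sum information structures [6].
- Our announcements are smooth analogues of low-diameter decompositions [10], of the kind used in the study of Yu's property A [19].
- Errors accumulate as a square root in Raz's counterexample to strong parallel repetition [15], which also uses smooth distributions on a path, and in the composition theorem for differential privacy [4].

## 4 Subgame solving with imagined announcements

Our main result is the following. Proofs not given in the text are in the appendix.

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $w\ge6k$ and $(wn)^C\le S\le2^{n/C}$,*
$$\mathcal E(n,k,w,S)=\Theta\left(\min\left\{1,\ \frac{\log(w/k)}{k}\sqrt{\frac n{\log S}}\right\}\right).$$
*The implied constants are absolute.*

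For example, if $w/k$ and $S$ are fixed powers of $n$ in this range, the rate is $\min\{1,\sqrt{n\log n}/k\}$. Memory is a poor substitute for knowledge: with $w/k$ fixed, doubling $k$ has the same effect on the bound as raising $S$ to the fourth power.

This section gives the algorithm. KLSS centers its subgame on the agent's own infoset. Different infosets then solve different subgames, and the solutions need not fit together. We instead draw the center at random, so that adjacent nodes give almost the same distribution over subgames. The solution depends only on the centers drawn.

### 4.1 The announcement game

Fix a game with an $(n,k,w)$-form, and set
$$r=\lceil k/2\rceil,\qquad \theta=\frac{4\lceil\log(w/k)\rceil}{k}.$$
Let $D$ be a set of nodes of equal depth, and let $d$ be the distance in the adjacency graph induced on $D$. For $h,c\in D$, define
$$g_h(c)=\max\{0,\ (1+\theta)^{r-d(h,c)}-1\},\qquad q_D(c\mid h)=\frac{g_h(c)^2}{\|g_h\|_2^2}.$$
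The distribution $q_D(\cdot\mid h)$ is supported within distance $r-1$ of $h$.

**Lemma 4.** *If $\theta\le1/2$ and $h,h'\in D$ share an infoset, then*
$$\sum_{c\in D}\sqrt{q_D(c\mid h)\,q_D(c\mid h')}\ \ge\ \sqrt{1-4\theta^2}.$$

The left side is called the *affinity* of the two distributions.

Fix an integer $1\le\tau\le n$, and call the depths $\tau,2\tau,\dots$ that are less than $n$ *checkpoints*. The *announcement game* $\Gamma^\circ$ is $\Gamma$ with one extra public move of nature at each checkpoint.

Let $B_0$ contain only the root. At the $i$th checkpoint, let $D_i$ be the set of descendants of $B_{i-1}$ at that depth, and let $h$ be the true node. After the players receive their observations at $h$, nature announces a *center* $c_i\sim q_{D_i}(\cdot\mid h)$. This defines the *block*
$$B_i=\{h'\in D_i: d(h',c_i)<r\}.$$
Play then continues as in $\Gamma$. In $\Gamma^\circ$ it is common knowledge that $h\in B_i$, and $|B_i|\le w$.

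### 4.2 Safety by imitating the announcements

Nobody makes announcements in the real game, so the agent invents them. The *imitation* of a strategy $x^\circ$ of $\Gamma^\circ$ is the following strategy of $\Gamma$.

At the $i$th checkpoint, in infoset $I$, let $\hat h$ be the first node of $I\cap D_i$ in a fixed order. Privately draw $c_i\sim q_{D_i}(\cdot\mid\hat h)$. Play as $x^\circ$ would with the real observations and these centers. If the current infoset ever fails to meet $\overline{B_i}$, play arbitrarily from then on.

Every node of $B_i$ is within distance $2r-2\le k-1$ of $\hat h$. Hence
$$B_i\subseteq I^k\quad\text{at the moment when }c_i\text{ is drawn}.\tag{1}$$

Write $u^*_\circ$ for best-response values in $\Gamma^\circ$. A strategy of $\Gamma$ is also a strategy of $\Gamma^\circ$ that ignores the announcements.

**Theorem 5.** *Suppose $\theta\le1/2$, and let $\eta=4\theta\sqrt{n/\tau}$.*

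1. *If $x$ is the imitation of $x^\circ$, then $u^*(x)\ge u^*_\circ(x^\circ)-\eta$.*
2. *For every strategy $x$ of $\Gamma$, we have $u^*_\circ(x)\ge u^*(x)-\eta$.*

*In particular, $|\operatorname{val}(\Gamma)-\operatorname{val}(\Gamma^\circ)|\le\eta$.*

So one may take any blueprint for $\Gamma$, refine it with any safe nested solver in $\Gamma^\circ$, and imitate the result. The total increase in exploitability is at most $2\eta$.

### 4.3 Near-optimal play without a blueprint

Our agent imitates nested resolving [3, 13] in $\Gamma^\circ$. It stores a *plan*, which consists of a strategy up to the next checkpoint and the counterfactual values promised after each possible announcement there. It computes the first plan at the root. At each checkpoint it does the following.

1. Draw a center, and form the block $B$, as in Section 4.2.
2. Use the plan to obtain the reach probabilities and promised values on $B$.
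3. Resolve $\Gamma^\circ$ below $B$ subject to these promises, and store the new plan in place of the old one.

**Theorem 6.** *For every $(n,k,w)$-form and every $1\le\tau\le n$, there is an order-$k$ agent with memory $2^\tau(wn)^{O(1)}$ whose exploitability is at most*
$$\frac{32\lceil\log(w/k)\rceil}{k}\sqrt{\frac n\tau}+\frac1w$$
*for every utility function.*

Taking $\tau=\lfloor\frac12\log S\rfloor$ proves the upper bound in Theorem 3, since exploitability is never more than 2.

## 5 Example of how imagined announcements work

In $N$-matching pennies [20], nature draws an integer $j$, and the players observe $\lfloor j/2\rfloor$ and $\lfloor(j+1)/2\rfloor$ respectively. The resulting nodes form a path. Consider two adjacent nodes far from its ends.

The obvious announcement is a uniformly random center within distance $r-1$ of $j$. With probability $1/(2r-1)$, it rules out the other node. Over $m$ independent deals, the two distributions of announcements have total variation distance $1-(1-\frac1{2r-1})^m$. Keeping this small requires $r\gg m$.

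Now draw $c$ with probability proportional to $(r-|c-j|)^2$, on the same support. This is the limit of our rule as $\theta\to0$. The affinity is $1-\frac3{2r^2+1}$, so the distance after $m$ deals is at most $\sqrt{3m}/r$. Now $r\gg\sqrt m$ suffices.

For $r=1000$ and $m=10{,}000$, the first distance exceeds $0.99$ and the second is below $0.18$. The blocks have the same size in both cases.

## 6 Lower bounds

### 6.1 Knowledge-limited agents

The next theorem completes the proof of Theorem 3.

**Theorem 7.** *There is an absolute constant $C$ with the following property. If $w\ge6k$ and $wn\le S\le2^{n/C}$, then there is an $(n,k,w)$-form on which every order-$k$ agent with memory $S$ has, for some utility function, exploitability*
$$\Omega\left(\min\left\{1,\ \frac{\log(w/k)}k\sqrt{\frac n{\log S}}\right\}\right).$$

The game is a sequence of hands. In each hand, $\oplus$ is dealt a vertex of a graph and $\ominus$ is dealt an incident edge. Player $\oplus$ earns a small bonus for naming a label that is valid at her vertex, and is penalized if the label gives her vertex away.

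One label is valid everywhere. Each of the others is valid only on a ball, and using it gives away at least as much as it earns. An order-$k$ agent cannot distinguish the first label from the one whose ball is centered at its own vertex. The game has more labelings than the agent can memorize. Each hand therefore costs about $\log(w/k)/k$, and deciding the game by majority multiplies this by the square root of the number of hands.

### 6.2 Agents that know the whole game

An agent that knows the rules of a game can recompute any utility it wants, so Theorem 7 does not apply to it. Its working space is still limited.

A *succinct game* is given by $n$ in unary, together with circuits that compute, for each node, the player to move, the legal actions, the observations, and the rational chance probabilities or utility. A *polynomial-space agent* is any randomized algorithm that receives this description, uses polynomial space, and halts at every move. There is no time limit.

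**Theorem 8.** *Fix rational $\alpha,\delta>0$. Consider succinct games in which $|I^k|\le nk$ for every infoset $I$, where $k=\lceil n^\alpha\rceil$.*

1. *A polynomial-space agent achieves exploitability $O(n^{1/2-\alpha}\sqrt{\log n})$. The value can be approximated to the same accuracy in polynomial space. Both claims remain true with any fixed polynomial in place of $nk$.*
2. *Let $\varepsilon=\frac13\min\{1,n^{1/2-\alpha-\delta}\}$. It is EXP-hard to distinguish value at least $\varepsilon$ from value at most $-\varepsilon$. Unless PSPACE = EXP, no polynomial-space agent guarantees exploitability at most $\varepsilon$.*

Succinct games can be solved in exponential time by linear programming [8]. Distinguishing value at least $1/3$ from value at most $-1/3$ is therefore in PSPACE for $\alpha>1/2$, and EXP-complete for $\alpha<1/2$.

Hardness with no restriction on knowledge sets is due to Feige and Kilian [5]. Our reduction shows each player the moves that should be hidden from her, and lets her opponent punish her for using them. Enforcing linear constraints on a strategy by penalties and then rounding is a known technique; see [7].

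## 7 Conclusions and future research

We determined the worst-case exploitability of knowledge-limited search as a function of the order of knowledge, the size of the knowledge sets, the memory, and the length of the game. When knowledge sets grow polynomially with the order, near-optimal play needs only polynomial memory, however large the common-knowledge closure is. For constant $k$, a constant loss is unavoidable in the worst case, even with exponential memory.

Several questions remain.

1. Which properties of dark chess allow very low orders to succeed? By Theorem 7, small knowledge sets are not enough.
2. Does the algorithm perform well when exact resolving is replaced by a learned value function for $\Gamma^\circ$? Such a function takes at most $w$ weighted nodes as input.
3. Can the factor $n^\delta$ be removed from Theorem 8?

## A Proofs

Both lower bounds use the following facts about majority. For odd $M$ and $\rho\in[-1,1]^M$, let $\Phi(\rho)$ be the expected majority of independent $\pm1$ coins with means $\rho_1,\dots,\rho_M$. Let $\varphi(t)=\Phi(t,\dots,t)$. This function is odd and nondecreasing.

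**Lemma 9.** *Suppose that $M$ successive hands have random scores $\rho_i\in[-1,1]$, and that each has conditional expectation at most $t$ given the earlier hands. Then $\mathbb E\,\Phi(\rho)\le\varphi(t)$. The same holds with both inequalities reversed. Moreover, $\varphi'(t)\ge\sqrt M/3$ for $|t|\le1/\sqrt M$.*

*Proof.* The function $\Phi$ is affine and nondecreasing in each coordinate. Taking conditional expectations, we may replace $\rho_M$ by $t$, then $\rho_{M-1}$, and so on.

Each partial derivative of $\Phi$ is the probability that the other coins tie. With $M=2m+1$, this gives
$$\varphi'(t)=M\binom{2m}m4^{-m}(1-t^2)^m\ \ge\ M\cdot\frac1{\sqrt{2M}}\cdot\frac12\ \ge\ \frac{\sqrt M}3.\qquad\square$$

### A.1 Lemma 4

Let $L$ be the number of nodes $c\in D$ with $d(h,c)\le r$. The condition $\theta\le1/2$ forces $k\ge2$, so $r\le k-1$ and $L\le w$.

We claim that $L\le\|g_h\|_2^2$. Call $c$ *close* if $d(h,c)\le\lfloor r/2\rfloor$. Since $1+\theta\ge2^\theta$, $r/2\ge k/4$, and $w/k\ge6$, every close node satisfies
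$$g_h(c)\ge2^{\theta k/4}-1\ge w/k-1\ge2\sqrt{w/k}.$$
If every node in the component of $h$ is close, each contributes at least 1 to $\|g_h\|_2^2$, and the claim follows. Otherwise, a shortest path from $h$ contains $\lfloor r/2\rfloor+1\ge k/4$ close nodes. Then $\|g_h\|_2^2\ge w\ge L$.

Next, $d(h,c)$ and $d(h',c)$ differ by at most 1, or are both infinite. If $d(h,c)>r$, then $g_h(c)=g_{h'}(c)=0$. Otherwise, $|g_h(c)-g_{h'}(c)|\le\theta(g_h(c)+1)$. Therefore
$$\|g_h-g_{h'}\|_2\le\theta\big(\|g_h\|_2+\sqrt L\big)\le2\theta\|g_h\|_2.$$
So the sine of the angle between the nonnegative vectors $g_h$ and $g_{h'}$ is at most $2\theta$. The affinity is the cosine of that angle. $\square$

### A.2 Theorem 5

Let $x$ be the imitation of $x^\circ$, and let $y$ be any strategy of $\ominus$ in $\Gamma$. An *outcome* is a path in $\Gamma$ together with a list of centers. Let $P$ be the distribution of outcomes under $(x^\circ,y)$ in $\Gamma^\circ$. Let $Q$ be the distribution under $(x,y)$ in $\Gamma$, using the imagined centers.

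Consider an outcome with positive probability under $P$. Its true node always descends from the current block, so the imitator never falls back to arbitrary play. Its probabilities under $P$ and $Q$ are thus products of the same factors, except at the $m\le n/\tau$ checkpoints.

Let $h_i$ be the true node at checkpoint $i$, and let $\hat h_i$ be the node used by the imitator. Then
$$\sum_\omega\sqrt{P(\omega)Q(\omega)}=\mathbb E_P\prod_{i=1}^m\sqrt{\frac{q_{D_i}(c_i\mid\hat h_i)}{q_{D_i}(c_i\mid h_i)}}.$$
The nodes $h_i,\hat h_i\in D_i$ share an infoset. By Lemma 4, the $i$th factor has expectation at least $\sqrt{1-4\theta^2}$, conditionally on everything before $c_i$. All factors are nonnegative, so the affinity $F$ of $P$ and $Q$ is at least $(1-4\theta^2)^{m/2}$.

By Cauchy–Schwarz,
$$\|P-Q\|_1\le\|\sqrt P-\sqrt Q\|_2\,\|\sqrt P+\sqrt Q\|_2=2\sqrt{1-F^2}\le4\theta\sqrt m\le\eta.$$
Hence $u(x,y)\ge u(x^\circ,y)-\eta\ge u^*_\circ(x^\circ)-\eta$. This proves part 1.

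For part 2, exchange the roles of the players. Given $x$ in $\Gamma$ and $y^\circ$ in $\Gamma^\circ$, let $y$ be the imitation of $y^\circ$. The same estimate gives $u(x,y^\circ)\ge u(x,y)-\eta\ge u^*(x)-\eta$. $\square$

### A.3 Theorem 6

If $\theta>1/2$, the stated bound exceeds 2. So assume $\theta\le1/2$. We carry out resolving in $\Gamma^\circ$ with finite precision.

**Rounded values.** Omitting announcements of probability zero, $\Gamma^\circ$ has at most $Z=(2w)^n$ leaves. Choose $b=O(n\log w)$ so that $(Z+2n)2^{-b}\le1/w$. The *grid* is the set of multiples of $2^{-b}$ in $[-2,2]$.

For a strategy $x$ of $\Gamma^\circ$ and a leaf $z$, let $V_x(z)$ be $u(z)p(z)x(z)$ rounded down to the grid. Here $p$ includes the announcements. Extend $V_x$ to the infosets $J$ of $\ominus$ by
$$V(J)=\begin{cases}\min_a\sum_{J'\text{ immediately after }Ja}V(J')&\text{if $\ominus$ moves at }J,\\[2pt] \sum_{J'\text{ immediately after }J}V(J')&\text{otherwise.}\end{cases}\tag{2}$$
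Without rounding, this recursion computes the best-response value, and all its entries lie in $[-1,1]$. So every $V_x(J)$ is on the grid, and
$$u^*_\circ(x)-Z2^{-b}\le V_x(\text{root})\le u^*_\circ(x).$$
Rounding the action probabilities of an optimal strategy to the grid changes its payoff by at most $2n2^{-b}$. Thus some strategy $\tilde x$ with grid probabilities has $V_{\tilde x}(\text{root})\ge\operatorname{val}(\Gamma^\circ)-1/w$.

**Plans.** A *stage* is the part of $\Gamma^\circ$ in which a given list of centers has been announced. It starts at the corresponding block $B$. A *summary* of the stage consists of:

- the list of centers;
- $\oplus$'s reach probability at each node of $B$;
- a grid number $v(J)$, the *promise*, for each infoset $J$ of $\ominus$ at the start of the stage.

A *plan* gives grid action probabilities for $\oplus$'s infosets in the stage, and promises for all possible next stages. A summary and a plan determine a summary of each next stage.

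By backward induction, call a plan *good* for a summary if both of the following hold.

1. Recursion (2), started from the plan's promises, gives at least $v(J)$ at each initial infoset $J$. In a last stage, it is started from the rounded leaf values instead.
2. Each resulting next summary has a good plan.

Whether a plan is good depends on $u$ only through the leaves of $\overline B$.

Let $v_0$ be the largest root promise that has a good plan. The probabilities of $\tilde x$ and the values $V_{\tilde x}$ supply good plans in all stages. Hence $v_0\ge\operatorname{val}(\Gamma^\circ)-1/w$.

Starting from $v_0$, choose the first good plan in each stage. The choice depends on the play only through the centers, so this defines a strategy $x^\circ$ of $\Gamma^\circ$. Recursion (2) is monotone. By backward induction, $V_{x^\circ}(J)\ge v(J)$ at the start of every stage. Therefore $u^*_\circ(x^\circ)\ge v_0$.

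**The agent.** The agent plays the imitation of $x^\circ$, storing only the current summary and plan. By (1), it is shown all the utilities that it needs at the moment when it chooses a plan.

A plan has at most $w2^\tau$ action distributions and $w^22^\tau$ promises, each of $O(b)$ bits. A summary has $O(n^2+wnb)$ bits. This proves the memory bound. By Theorem 5, the exploitability is at most $2\eta+1/w$, as claimed. $\square$

### A.4 Theorem 7

Set
$$\mu=\lfloor\log(w/3k)\rfloor\ge1,\qquad \ell=\lceil k/\mu\rceil,\qquad\beta=\frac1{6\ell}.$$
Note that $\mu=\Theta(\log(w/k))$.

**The graph.** We use Margulis's method [12] to obtain large girth. Let $K_0$ consist of two vertices joined by three internally disjoint paths of $\ell$ edges each. It has $6\ell$ incident vertex–edge pairs $(v,e)$.

Attach a matrix $T_{v,e}$ to each pair. One pair on the second path gets $A_1$, one pair on the third path gets $A_2$, and all other pairs get the identity, where
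$$A_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

Let $\mathcal H$ be the group of $2\times2$ matrices modulo $2^{5\mu}$ that are congruent to the identity modulo 2. The graph $K=(V,E)$ has vertices $(v,X)$ and edges $(e,Y)$, for $X,Y\in\mathcal H$. For each incident pair $(v,e)$ of $K_0$, the vertex $(v,X)$ is incident to the edge $(e,XT_{v,e})$. Thus $K$ is a cubic graph with each edge subdivided into a path of length $\ell$.

We claim that $K$ has no cycle of length at most $2k+1$. Such a cycle would project to a closed non-backtracking walk in $K_0$ with at most $(2k+1)/\ell\le3\mu$ path traversals. This walk gives a nonempty reduced word in $A_1^{\pm1},A_2^{\pm1}$, of length at most $3\mu$, that equals the identity modulo $2^{5\mu}$.

Over the integers, $A_1$ and $A_2$ freely generate a free group [16]. So the word minus the identity is a nonzero integer matrix. Its entries have absolute value at most $3^{3\mu}+1<2^{5\mu}$, a contradiction. In particular, every ball of radius $k$ in $K$ induces a tree.

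**Expansion of balls.** Every nonnegative function $f$ on $V$ that is supported on a ball of radius $k$ satisfies
$$\sum_{vv'\in E}|f(v)-f(v')|\ \ge\ \beta\sum_{v\in V}\deg(v)f(v).\tag{3}$$
By integrating over level sets and summing over their components, it suffices to check this for the indicator of an induced tree.

If the tree has $t$ vertices whose degree in $K$ is three, exactly $t+2$ edges leave it. If $t=0$, its degrees sum to at most $2\ell$. Otherwise, all its incidences lie on the at most $3t$ subdivided edges that meet those vertices, so its degrees sum to at most $6\ell t$. In both cases (3) holds.

**The form.** Let $N$ be the least power of two with $N\ge8(S+n+1)$. A *hand* proceeds as follows, with every choice encoded by a fixed number of moves.

1. Nature picks a uniform incident pair $(v,e)$ of $K_0$ by unobserved moves. It then shows $v$ to $\oplus$ and $e$ to $\ominus$.
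2. Nature draws a uniform $X\in\mathcal H$ one bit at a time, in order of increasing significance across all four entries. Player $\oplus$ sees each bit, and $\ominus$ sees the corresponding bit of $XT_{v,e}$. This completes the *deal*, a uniform incident pair of $K$.
3. Nature publicly draws a uniform index $j\in\{1,\dots,N\}$.
4. Player $\oplus$ publicly names one of $|V|+1$ *labels*.
5. Player $\ominus$ publicly guesses which endpoint of her edge is $\oplus$'s vertex. The deal is then revealed to both.

Since $|V|\le3\ell\,2^{20\mu}$ and $S\ge wn$, a hand takes at most $C_0\log S$ moves, for an absolute constant $C_0\ge1$. Take $C\ge C_0$. Let $M$ be the largest odd integer with
$$M\le\min\{\ell^2,\ n/(C_0\log S)\}.$$
The form consists of $M$ hands, padded to depth $n$ by trivial moves.

We check that $|I^k|\le w$. The history is common knowledge at the start of each hand. During step 1, a closure has at most $6\ell\le6k\le w$ nodes.

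Because $T_{v,e}$ is the identity modulo 2, each bit of $XT_{v,e}$ equals the corresponding bit of $X$ plus a function of less significant bits. So, at any later time in the hand, a player's observations and the pair $(v,e)$ together determine the node.

It follows that each node of $I^k$ is determined by a non-backtracking walk of between 1 and $k$ steps in the incidence graph of $K_0$, starting at the vertex or edge that the player was shown. In that graph, vertices of degree three are $2\ell$ apart. A walk has at most three choices at its start, and two choices at no more than $\lceil k/2\ell\rceil\le\mu$ later steps. Thus $|I^k|\le3k2^\mu\le w$.

**The utilities.** From now on, $v$ denotes a vertex of $K$. For each hand $i$ and index $j$, choose a bijection $\pi_{i,j}$ from the labels to $V\cup\{*\}$. A label $a$ is *valid* at $v$ if $\pi_{i,j}(a)=*$, or if $\pi_{i,j}(a)$ is within distance $k$ of $v$. We call $\pi_{i,j}^{-1}(*)$ the *universal* label.

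The score of hand $i$ is
$$\rho_i=\begin{cases}0&\text{if the label is not valid at $\oplus$'s vertex},\\ (\beta-1)/2&\text{if it is valid and $\ominus$ guesses correctly},\\ (\beta+1)/2&\text{if it is valid and $\ominus$ guesses incorrectly.}\end{cases}$$
The utility is $\Phi(\rho_1,\dots,\rho_M)$.

If $\oplus$ always names the universal label, every guess is correct with probability $1/2$. By Lemma 9,
$$\operatorname{val}(\Gamma)\ge\varphi(\beta/2).\tag{4}$$

**The agent often misses the universal label.** Fix an agent, and draw all bijections independently and uniformly. Fix also a hand $i$, a history of the earlier hands, a vertex $v$, and a state $\sigma\in\{0,1\}^S$. Suppose that the agent arrives in state $\sigma$ at the infoset where the deal has just been completed with vertex $v$. Let $x_j(a)$ be the probability that it then names $a$ when the index is $j$.

From this point until the label has been named, every node of $I^k$ has its vertex within distance $k$ of $v$. Call the *view* of $\pi_{i,j}$ the table of which labels are valid at which vertices of this ball. All utilities shown to the agent in this period are determined by the $N$ views and by the bijections of the other hands.

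Condition on these data. The distributions $x_j$ are then fixed, and $\pi_{i,1},\dots,\pi_{i,N}$ remain independent. Exchanging the labels mapped to $*$ and to $v$ does not change the view, because both are valid on the whole ball. Hence $x_j(\pi_{i,j}^{-1}(*))$ has conditional expectation at most $1/2$. By Hoeffding's inequality,
$$\frac1N\sum_jx_j\big(\pi_{i,j}^{-1}(*)\big)\le\frac34\tag{5}$$
fails with probability at most $e^{-N/8}$.

There are at most $2^{n+1}\cdot2^S$ choices of infoset and state, and $2^{S+n+1}e^{-N/8}<1$. So we can fix bijections for which (5) holds for all of them.

**Exploiting the agent.** Fix a history of the hands before $i$ that has positive probability. Let $f_{j,a}(v)$ be the probability that the agent names $a$, given this history, the vertex $v$, and the index $j$. Set $f_{j,a}(v)=0$ instead if $a$ is not valid at $v$.

Given the history and $v$, the agent's state at the end of the deal is independent of $j$ and of $\ominus$'s edge. So (5), averaged over that state, applies to its actual play.

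On seeing $j$ and $a$, let $\ominus$ guess the endpoint at which $f_{j,a}$ is larger. The deal is uniform over $2|E|$ pairs, so the conditional expectation of $\rho_i$ is
$$\frac1N\sum_j\frac1{4|E|}\sum_a\Big(\beta\sum_v\deg(v)f_{j,a}(v)-\sum_{vv'\in E}|f_{j,a}(v)-f_{j,a}(v')|\Big).$$
By (3), each label that is not universal contributes at most zero. By (5), the universal labels contribute at most $3\beta/8$ in total. By Lemma 9, the agent's payoff is at most $\varphi(3\beta/8)$.

Since $\beta/2\le1/\sqrt M$, inequality (4) and Lemma 9 show that the exploitability is at least
$$\varphi(\beta/2)-\varphi(3\beta/8)\ge\frac{\sqrt M}{144\,\ell}.$$
Finally, $M\ge\frac13\min\{\ell^2,n/(C_0\log S)\}$, $1/\ell\ge\frac12\min\{1,\mu/k\}$, and $n\ge\log S$. These give the stated bound. $\square$

### A.5 Theorem 8

**Part 1.** Use Theorem 6 with $\tau=\lceil\log n\rceil$, where $w\ge6k$ is a polynomial bound on $|I^k|$. If $\theta>1/2$, the claimed accuracy is trivial.

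Summaries and plans have polynomial size. The blocks and the rational probabilities $q_D$ can be computed from the centers in polynomial time. To find the first good plan, enumerate all plans, check the first condition directly, and check the second recursively for one next stage at a time. The recursion has depth at most $n$, so it uses polynomial space. The same procedure computes $v_0$, which is within $\eta+1/w$ of $\operatorname{val}(\Gamma)$.

**Part 2.** We use the following theorem of Feige and Kilian [5]. For every language in EXP, there is a randomized polynomial-time referee who exchanges private messages with two players and then declares a winner. On inputs in the language, the first player can guarantee a win with probability at least $2/3$. On other inputs, the second player can.

Fix an input. Pad the messages to a fixed schedule, and list the referee's coins and all message bits in order as $z_1,\dots,z_m$. This gives a game $\Gamma_0$ with utilities $\pm1$, in which nature makes the referee's moves. Its value is at least $1/3$ or at most $-1/3$, according to the input. Each player $i$ never sees the moves in a fixed set $U_i$, and sees all other moves at once.

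*The audited game $\Gamma_1$.* Let $k\ge2$. Build a bipartite graph whose two sides belong to the two players. It has adjacent *hubs* $o_\oplus$ and $o_\ominus$. For each player $i$ and each $t\in U_i$, attach a cycle of $2k$ edges at $o_i$, and mark one of its two edges at $o_i$. The total number of edges is $e\le5mk$.

Nature secretly picks a uniform edge and shows each player her endpoint. Then $m$ bits are played. Both players see every bit, but a player is not told who chose the bits that are not her own.

- On the edge between the hubs, the bits are chosen and scored as in $\Gamma_0$.
- On cycle $(i,t)$, player $i$ is the *performer* and chooses the bits that she owns in $\Gamma_0$. Her opponent, the *auditor*, chooses all the other bits. On the marked edge, the performer sees bit $t$ negated. At the end, the auditor guesses which of her two edges was picked. She wins 1 if she is right and loses 1 otherwise.

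We claim that
$$\operatorname{val}(\Gamma_1)=\operatorname{val}(\Gamma_0)/e.\tag{6}$$

Represent a strategy of the performer $\oplus$ at one vertex by the function $x$ on $\{0,1\}^m$ that multiplies the probabilities of her moves. A *script* is a deterministic rule that chooses every other bit from her earlier moves. Define the norm
$$\|f\|=\max_{\text{scripts}}\ \sum_{z\text{ consistent with the script}}|f(z)|.$$

A pure strategy of an auditor is a script together with a guess for each $z$. If she faces $x$ on one edge and $x'$ on the other, the most that these two edges can contribute to her expected payoff is exactly $\|x-x'\|/e$.

Fix a strategy of $\oplus$ in $\Gamma_1$, and let $x$ describe her play at her hub. Let $F_t$ negate bit $t$. Around cycle $(\oplus,t)$, the functions faced by the auditors form a chain from $x$ to $x\circ F_t$. By the triangle inequality, $\ominus$ can earn at least $\|x-x\circ F_t\|/e$ on that cycle.

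For $W\subseteq U_\oplus$, let $Z_W$ set the bits in $W$ to zero. Then $\hat x=x\circ Z_{U_\oplus}$ is a legal strategy of $\Gamma_0$. The map $Z_W$ sends the strings consistent with one script bijectively to those consistent with another, so $\|f\circ Z_W\|\le\|f\|$. Also, $|x-x\circ Z_{\{t\}}|\le|x-x\circ F_t|$ pointwise. Zeroing one bit at a time therefore gives
$$\|x-\hat x\|\le\sum_{t\in U_\oplus}\|x-x\circ F_t\|.\tag{7}$$

Let $\ominus$ audit optimally, and let her play an optimal strategy $y$ of $\Gamma_0$ at her hub and wherever else she performs. Since $y$ ignores the bits in $U_\ominus$, the audits by $\oplus$ earn zero in expectation.

On the edge between the hubs, $y$ and nature together form a mixture of scripts. So $\oplus$'s expected payoff there is at most
$$u(\hat x,y)+\|x-\hat x\|\le\operatorname{val}(\Gamma_0)+\|x-\hat x\|.$$
By (7), her total payoff is at most $\operatorname{val}(\Gamma_0)/e$. Exchanging the players and applying the minimax theorem gives the opposite inequality. This proves (6).

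*Knowledge sets.* While nature picks the edge by hidden binary moves, each level has at most $e$ nodes. Afterwards, a player's observations and the edge determine the node. As in Section A.4, $|I^k|$ is then at most the number of non-backtracking walks of between 1 and $k$ steps from a vertex.

A walk that leaves a hub along a cycle cannot return within $k$ steps. There are thus at most $2(4m+1)$ walks of each length, and $|I^k|\le10mk$.

*Repetition.* Choose $n$ to be a sufficiently large polynomial in $m$, with $n\ge10m$ and $m\le n^{\delta/3}$. Let $k=\lceil n^\alpha\rceil$. One play of $\Gamma_1$ takes $m+O(\log n)$ moves, so an odd number $M=\Omega(n^{1-\delta/3})$ of plays fit in depth $n$.

Reveal the full history after each play, and let the majority decide the winner. This succinct game can be built in polynomial time, and it satisfies $|I^k|\le nk$. By Lemma 9 and (6), its value is $\varphi(\operatorname{val}(\Gamma_0)/e)$. This has the sign of $\operatorname{val}(\Gamma_0)$, and its absolute value is at least
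$$\frac13\min\left\{1,\frac{\sqrt M}{15mk}\right\}.$$
Since $\sqrt M/(15mk)=\Omega(n^{1/2-\alpha-\delta/2})$, this is at least $\varepsilon$ for large $n$. The hardness claim follows.

Finally, suppose that a polynomial-space agent has exploitability at most $\varepsilon$, and let $x$ be its strategy. Then $u^*(x)\ge0$ on inputs in the language, and $u^*(x)\le-\varepsilon$ on all other inputs.

Each $x(z)$ can be computed to polynomially many bits in polynomial space, by recursive squaring of the transition matrix on the agent's configurations. A depth-first evaluation of (2) then approximates $u^*(x)$ within $\varepsilon/3$ in polynomial space. Hence EXP = PSPACE. $\square$
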